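# A Uniform Position Loss Controls Almost Every Latent Trajectory of an Arbitrary Learned Potential, at All but Countably Many Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order neural ODEs are trained to predict a position after a fixed time $T$, in the hope that they also learn the unobserved motion in between. Existing guarantees require $T$ to be small and the network to obey a priori regularity bounds. We remove both requirements for models whose force is the gradient of a learned potential.

Let the true potential be $C^2$ with bounded Hessian, and let $\mathcal L$ be the largest endpoint position error of the model's exact flow on an energy sublevel set. For all but countably many $T$, every time $t$ and almost every initial state in that set, the error in position and velocity at time $t$ is at most $C\mathcal L$ once $\mathcal L\le\varepsilon_0$. Neither $C$ nor $\varepsilon_0$ depends on the model.

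The statement fails for time-dependent potentials, for general Hamiltonian networks and for non-conservative forces. For short horizons we also prove an explicit mean-square bound for the Euler solver with an arbitrary force network, on rollouts that stay within the data distribution.

## 1 Introduction

Many learned simulators of $N$-body systems receive an initial state and are supervised only by the position after a time $T$. SEGNO (Liu et al., 2024) makes this prediction by integrating a learned second-order equation, using the same network at every step. Its central claim is that these inductive biases make a model that fits the endpoints follow the true latent trajectory.

The available theory has two restrictions (Zhu et al., 2022; Liu et al., 2024). First, it assumes that the *learned* vector field is analytic with a known bound, which training does not ensure. Second, it assumes that $T$ is below a threshold depending on that bound. Long horizons are excluded, although they are where the latent trajectory matters most.

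Both restrictions look necessary. An unconstrained network can have a tiny loss and a huge force error, so one cannot bound the force and then integrate. At long horizons, many true trajectories join the same two positions, and a model might leave along one and arrive along another.

In this work, we show that physical structure can replace both restrictions. We assume that the true potential is $C^2$ with bounded Hessian, and we measure the loss in the supremum norm on an energy sublevel set.

- **Latent trajectories.** For all but countably many $T$, a small position loss bounds the state error of every potential model linearly, at each time and for almost every initial state (Theorem 3.2). The constants do not depend on the model, and the true potential need not be generic.
- **The role of each bias.** The result fails if we drop weight sharing, second-order form or conservativeness. Even reversible Hamiltonian networks can fit both endpoint position and velocity arbitrarily well and miss the midpoint (Section 5).
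- **The discrete solver.** For an $L$-Lipschitz true force and $T\sqrt L<\pi$, we give a dimension-free $L^p$ bound for SEGNO's Euler scheme with any Borel force network, on rollouts that stay within the data distribution (Theorem 4.5).

The main idea is to examine the true trajectory of *lowest energy* joining two positions. A model that leaves along it cannot arrive with less energy. This determines the learned potential without using any of its derivatives.

## 2 Background

**N-body system.** In mass-weighted coordinates, the system obeys $\ddot q=-\nabla U(q)$ on $\mathbb R^d$, with $d=3N$ for $N$ particles. We allow any $d\ge1$ and assume
$$U\in C^2(\mathbb R^d),\qquad \|\nabla^2U\|\le L.$$
This covers softened gravitational and Coulomb interactions, but not their singular versions.

A state is $z=(q,v)$, with energy $H(z)=|v|^2/2+U(q)$. The true flow $\phi_t=(q_t,v_t)$ is $C^1$ and preserves $H$ and Lebesgue measure. With $R(q,v)=(q,-v)$, it satisfies $R\phi_tR=\phi_{-t}$. We fix a real number $E>\inf U$ and take the data domain to be $\Omega=\{H<E\}$.

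**Second-order models.** A *force model* is an equation $\ddot q=f_\theta(q)$, with $f_\theta$ locally Lipschitz, whose solutions exist for all time. This is the continuous form of SEGNO with static node features. Its flow is $\phi^\theta_t=(q_t^\theta,v_t^\theta)$. A *potential model* is a force model with $f_\theta=-\nabla U_\theta$, and then we write $W=U_\theta-U$. Equivariance is allowed but not required. The loss is
$$\mathcal L=\sup_{z\in\Omega}|q_T^\theta(z)-q_T(z)|.$$

We write $O(\mathcal L)$ for a quantity bounded by $C\mathcal L$ whenever $\mathcal L\le\varepsilon_0$, where $C,\varepsilon_0>0$ are **independent of the model**.

**Conjugate points.** Define the endpoint map and its critical set by
$$\Pi(z)=(q,q_T(z)),\qquad \Sigma_T=\{z:\det\partial_vq_T(z)=0\}.$$
Thus $z\in\Sigma_T$ exactly when the Jacobi equation $\ddot J=-\nabla^2U(q_t(z))J$ has a nonzero solution vanishing at $0$ and $T$. We call $z$ *regular* if $\Pi(z)$ is a regular value of $\Pi$. Since $\Pi(R\phi_Tz)=(q_T(z),q)$, the involution $R\phi_T$ preserves both $\Sigma_T$ and the set of regular states.

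## 3 Framework and Main Result

Let $\gamma$ be a trajectory of a force model, and let $w(s)=(\gamma(s),\dot\gamma(s))$. Time shifts and time reversals of $\gamma$ are also model trajectories. The loss therefore constrains $\gamma$ at every time and in both directions:
$$w(s)\in\Omega\ \Longrightarrow\ |\Pi(w(s))-(\gamma(s),\gamma(s+T))|\le\mathcal L,\tag{1}$$
$$w(s+T)\in\Omega\ \Longrightarrow\ |\Pi(Rw(s+T))-(\gamma(s+T),\gamma(s))|\le\mathcal L.\tag{2}$$
A potential model also conserves its own energy, so
$$H(w(s))+W(\gamma(s))\ \text{ is constant in }s.\tag{3}$$

Some horizons must be excluded. For example, $\ddot q=-q$ and $\ddot q=-9q$ have the same flow at time $\pi$. We call $T$ **nonresonant** if the following two sets meet $\Omega$ in null sets:
$$\Sigma_T,\qquad A_T=\{z:\text{ for some }s\in\mathbb R,\ \phi_{s+kT}z\in\Sigma_T\text{ for all }k\in\mathbb Z\}.$$
This condition concerns only the true system. It allows a trajectory to pass through many conjugate points.

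**Proposition 3.1.** *All but countably many $T>0$ are nonresonant. Every $T$ with $T\sqrt L<\pi$ is nonresonant.*

The proof is in Appendix A.1. We can now state the main result.

**Theorem 3.2.** *Let $U\in C^2(\mathbb R^d)$ have bounded Hessian, and let $T$ be nonresonant.*

*(a) For every $t\in\mathbb R$ and almost every $z\in\Omega$, there are $C,\varepsilon_0>0$, depending only on $U,E,T,t,z$, such that every potential model with $\mathcal L\le\varepsilon_0$ satisfies*
$$|\phi_t^\theta(z)-\phi_t(z)|\le C\mathcal L.$$

*(b) For almost every $z\in\Omega$ and every $\delta>0$, there is $\varepsilon_0>0$ such that every potential model with $\mathcal L\le\varepsilon_0$ satisfies*
$$\max_{0\le t\le T}|q_t^\theta(z)-q_t(z)|\le\delta.$$

*(c) Statement (a) holds for all force models if $\mathcal L$ is replaced by the full-state loss $\sup_\Omega|\phi_T^\theta-\phi_T|$.*

The proof is in Appendix A.5, and the next section explains its steps. The linear rate is optimal, as $d=1$, $U=0$ and $U_\theta=\epsilon q$ show.

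No such statement holds for the force. Take $d=1$, $U=0$ and $U_\theta=\epsilon^2\cos(q/\epsilon^3)$. By (3), the squared velocity changes by at most $4\epsilon^2$, so the velocity changes by at most $5\epsilon$. Hence $\mathcal L\le5T\epsilon$, while the force error has amplitude $1/\epsilon$.

## 4 Analysis

### 4.1 Solution Uniqueness

We first recover the values of the potential. This step holds at every horizon.

**Theorem 4.1.** *Let $T>0$, and suppose that $(x,v)\in\Omega\setminus\Sigma_T$ for some $v$. There is a ball $B$ centered at $x$ such that potential models satisfy*
$$\sup_BW-\inf_BW=O(\mathcal L).$$

The proof is in Appendix A.2. To see the idea, take two positions with $W(y)\ge W(x)$. Brouwer's theorem provides a model trajectory from $x$ to $y$ that starts near the true connection of lowest energy. By (3), it loses true energy $W(y)-W(x)$, so it ends inside $\Omega$. By (2), it must then end near some true connection. None has lower energy, so $W(y)-W(x)$ is small.

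**Corollary 4.2.** *If $\Sigma_T\cap\Omega$ has empty interior, every potential model with $\mathcal L=0$ satisfies $\nabla U_\theta=\nabla U$ on $\{U<E\}$.*

Indeed, the continuous function $\nabla W$ vanishes on a dense subset of $\{U<E\}$.

For pair potentials $c_{ij}(a^2+|q_i-q_j|^2)^{-1/2}$ with $a>0$, the corollary applies at every $T$. The function $\det\partial_vq_T$ is analytic, and it tends to $T^d$ for widely separated particles at rest.

### 4.2 Approximation Ability

#### 4.2.1 Bound of Velocity

The loss does not contain the final velocity, but it controls it.

**Theorem 4.3.** *Let $T>0$, and let $z_0\in\Omega$ be regular. There is a neighborhood $\mathcal N$ of $z_0$ such that potential models satisfy*
$$\sup_{\mathcal N}|\phi_T^\theta-\phi_T|=O(\mathcal L).$$

The proof is in Appendix A.3. After Theorem 4.1, a model could still switch between two connections of equal energy. We exclude this by minimizing the model's action over a short time interval. The action depends only on the values of the potential, which are already controlled.

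#### 4.2.2 Bound of Trajectory

Away from conjugate points, the two positions $\gamma(s)$ and $\gamma(s+T)$ locally determine both velocities. Relations (1) and (2) then become an approximate differential equation for this pair, and the network does not appear in it.

**Lemma 4.4.** *Let $z\in\Omega$, let $I$ be a compact interval on which $\phi_sz\notin\Sigma_T$, and let $s_0\in I$. Put*
$$D(s)=|\phi_s^\theta z-\phi_sz|+|\phi_{s+T}^\theta z-\phi_{s+T}z|.$$
*There are $C,\varepsilon_0>0$ such that every force model with $D(s_0)+\mathcal L\le\varepsilon_0$ satisfies $\max_ID\le C(D(s_0)+\mathcal L)$.*

The proof is in Appendix A.4. When the times $s$ and $s+T$ approach conjugacy, Theorem 4.3 transfers the estimate to another pair $s+kT$, $s+(k+1)T$. Nonresonance ensures that a usable pair always exists along almost every trajectory.

#### 4.2.3 Bound for the Euler Solver

At short horizons, this argument extends to an averaged loss and to the solver used by SEGNO:
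$$\hat v_{k+1}=\hat v_k+\Delta t\,f_\theta(\hat q_k),\qquad \hat q_{k+1}=\hat q_k+\Delta t\,\hat v_{k+1},\qquad \Delta t=T/\tau,$$
where $(\hat q_0,\hat v_0)=z$. Let $\ell(z)=|\hat q_\tau(z)-q_T(z)|$.

Let $\rho$ be a probability density of initial states, and let $\Lambda\ge1$. Denote by $G_\Lambda$ the set of $z$ for which all the states
$$\hat z_j=(\hat q_j,\hat v_j),\qquad \hat z'_j=(\hat q_{\tau+j-1},-\hat v_{\tau+j}),\qquad 1\le j\le\tau,$$
have density at least $\rho(z)/\Lambda$. Given $\rho$, membership in $G_\Lambda$ can be checked without labels.

**Theorem 4.5.** *Fix any norm on $\mathbb R^d$. Let the true force $f$ be $L$-Lipschitz, not necessarily conservative, with $\alpha=T\sqrt L\in(0,\pi)$. Put $\kappa=2-\alpha\cot\alpha$ and $M(z)=\max_{0\le t\le2T}|f(q_t(z))|$. For every Borel $f_\theta$, every integer $\tau\ge2\kappa$ and $1\le p<\infty$,*
$$\Big\|\mathbf 1_{G_\Lambda}\max_{0\le k\le2\tau}|\hat q_k-q_{k\Delta t}|\Big\|_{L^p(\rho)}\le9^\kappa\Big[(1+2\kappa\Lambda^{1/p})\|\ell\|_{L^p(\rho)}+T\Delta t\,\|M\|_{L^p(\rho)}\Big].$$

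The proof is in Appendix A.6. The coefficients do not depend on the dimension or the network, and the loss is not divided by $\Delta t$.

## 5 Ablation Study

We now remove the inductive biases one at a time.

**Weight sharing.** Unshared layers correspond to a time-dependent potential. Let $\xi$ be any smooth curve with compact support in $(0,T)$. The potential $U(q-\xi(t))-\ddot\xi(t)\cdot q$ has trajectories $q_t(z)+\xi(t)$. Its endpoint loss is zero and its latent error is arbitrary.

**Second-order form.** A general Hamiltonian network need not satisfy $\dot q=v$. Conservation of energy, symplecticity and reversibility do not compensate for this, however small $T$ is.

**Theorem 5.1.** *Suppose that $U$ is smooth, $\Omega$ is bounded, and almost every trajectory in $\Omega$ is nonperiodic. For every $T>0$, there are $c>0$ and smooth Hamiltonians $H_n(q,v)$, even in $v$ and converging uniformly to $H$, whose flows satisfy*
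$$\sup_\Omega|\phi_T^n-\phi_T|\to0,\qquad \operatorname{vol}\{z\in\Omega:|q_{T/2}^n(z)-q_{T/2}(z)|\ge c\}\ge c.$$

The proof is in Appendix A.7. Two harmonic oscillators with incommensurable frequencies satisfy the assumptions.

**Conservative force.** A non-conservative model can accelerate the system out of the data domain and return it to almost the right position.

**Proposition 5.2.** *Let $d=2$, $U=|q|^2/2$ and $0<T<\pi$. There are smooth force models with a common Lipschitz constant such that $\mathcal L\to0$ and $\inf_\Omega|q^\theta_{T/2}-q_{T/2}|\to\infty$.*

The proof is in Appendix A.8. By Theorem 3.2(c), adding the final velocity to the loss removes this failure.

## 6 Related Work

Liu et al. (2024) raised the question of recovering latent trajectories from a position loss. Their bounds build on the inverse modified equations of Zhu et al. (2022), and they also use a supremum-norm loss. Both works assume a short horizon and an analytic, bounded learned field. Hu et al. (2026) obtain finite-sample bounds for kernel estimators of analytic Hamiltonians, using full states and sufficiently small steps. Gruver et al. (2022) found empirically that second-order structure explains much of the success of Hamiltonian networks. Theorems 3.2(c) and 5.1 give a precise separation of this kind.

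Another line of work studies exact identification. Yue et al. (2016) and Zeng et al. (2022) derive critical sampling periods for first-order systems. Inverse problems for Newton's equation recover a force from boundary or scattering data at a fixed high energy (see Jollivet, 2007). Our estimates allow conjugate points and are uniform over an unbounded model class.

In $C^0$ symplectic topology, limiting flows and limiting Hamiltonians are known to determine each other (Viterbo, 2006; Oh and Müller, 2007). Müller and Spaeth (2013) prove a related result for geodesic flows. These results assume that the generators converge and that the flows converge at all times. The last step of Appendix A.3 is a local mechanical version of that principle, but we start from positions at a single time.

Several other tools are classical. Delay coordinates go back to Takens (1981). The count of Jacobi fields in Appendix A.1 comes from Morse index theory (Milnor, 1963). The conjugation in Appendix A.7 is in the spirit of Anosov and Katok (1970).

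## 7 Conclusion

For a true potential with bounded Hessian and all but countably many horizons, a uniformly small position loss forces any potential model to follow almost every true trajectory. No bound on the network is needed, and each of the three inductive biases is used in an essential way.

The long-horizon result concerns exact flows and a supremum-norm loss. Its constants are not explicit and depend on the initial state and the time. We have proved an averaged, discrete version only for $T\sqrt L<\pi$ and for rollouts that stay within the data distribution. Extending that version to long horizons remains open.

## A Proofs

### A.1 Proof of Proposition 3.1

Fix $T_0>0$ and put $m_0=d\lfloor T_0\sqrt L/\pi\rfloor$. Along a true trajectory, call an interval *conjugate* if a nonzero Jacobi field vanishes at both its ends.

We claim that a chain $I_1\subsetneq\dots\subsetneq I_m$ of conjugate intervals with $|I_m|\le T_0$ has $m\le m_0$. Extend the corresponding fields $J_i$ by zero. They are linearly independent, because a nonzero Jacobi field cannot vanish on an interval. For $i\le k$, integration by parts on $I_i$ gives
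$$\int\big(\dot J_i\cdot\dot J_k-J_i\cdot\nabla^2U(q_t)J_k\big)\,dt=0.$$
Hence $\int(|\dot J|^2-L|J|^2)\le0$ on their span. By a sine expansion, this last form is positive definite on a subspace of $H_0^1(I_m;\mathbb R^d)$ of codimension at most $m_0$. The claim follows. In particular, $\Sigma_T$ is empty when $T\sqrt L<\pi$.

Let $\mu$ be a probability measure equivalent to Lebesgue measure. By the claim, each state belongs to $\Sigma_T$ for at most $m_0$ values of $T\le T_0$. Every finite sum of the numbers $\mu(\Sigma_T)$, $T\le T_0$, is therefore at most $m_0$. Only countably many of them can be positive.

The sets $A_T$ are closed, since $s$ may be restricted to $[0,T]$. Suppose that uncountably many have positive measure. Then, for some $T_0$ and $\delta>0$, uncountably many $T\le T_0$ satisfy $\mu(A_T)\ge\delta$. An uncountable set of reals has infinite rational rank. We can thus choose such values $T_1<\dots<T_m$, with $m>m_0/\delta$, whose reciprocals are rationally independent.

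Since $\sum_i\mu(A_{T_i})>m_0$, some state belongs to more than $m_0$ of these sets. Keep only those indices. For each of them, the trajectory has conjugate intervals of length $T_i$ centered at all points of a progression $c_i+T_i\mathbb Z$.

By Kronecker's theorem, the line $c\mapsto(c/T_i)_i$ is dense in the torus. We can therefore choose one center from each progression so that all the centers are arbitrarily close. The resulting intervals are strictly nested, which contradicts the claim. ∎

### A.2 Proof of Theorem 4.1

**Branches.** Let $z_0\in\Omega$ be regular, with $\Pi(z_0)=(x_0,y_0)$. The fiber $\Pi^{-1}(x_0,y_0)$ is closed and discrete, so it has finitely many points with $H\le E$. Choose $E'\in(H(z_0),E)$ different from all their energies. Write $P_a=B(x_0,ar)\times B(y_0,ar)$.

The map $\Pi$ is proper on $\{H\le E'\}$. By the inverse function theorem, for small $r,\eta>0$ there are Lipschitz $C^1$ local inverses $\zeta_1,\dots,\zeta_m$ of $\Pi$ on $P_3$, with $\zeta_1(x_0,y_0)=z_0$, such that
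$$\Pi^{-1}(P_3)\cap\{H\le E'\}=\bigcup_j\zeta_j(P_3),\qquad E_j:=H\circ\zeta_j\le E'-\eta.$$
Let $V_j=v_T\circ\zeta_j$ be the final velocity of branch $j$. Since $\phi_T$ is injective, we can also arrange $|V_i-V_j|\ge\eta$ on $P_3$ for $i\ne j$. We assume from now on that $\mathcal L<r$.

Suppose that a model trajectory goes in time $T$ from position $x$ to state $(y,V)$, where $(x,y)\in P_2$ and $H(y,V)\le E'$. By (2), the state $\phi_{-T}(y,V)$ has a position $x'$ with $|x'-x|\le\mathcal L$. It therefore equals $\zeta_j(x',y)$ for some $j$. For this $j$,
$$V=V_j(x,y)+O(\mathcal L),\qquad H(y,V)=E_j(x,y)+O(\mathcal L).\tag{4}$$

**The branch of lowest energy.** Fix $(x,y)\in P_2$, and suppose first that $W(y)\ge W(x)$. Choose $i$ minimizing $E_i(x,y)$. The continuous map
$$y'\longmapsto y+y'-q_T^\theta(\zeta_i(x,y'))$$
sends the closed ball $\bar B(y,\mathcal L)$ into itself. By Brouwer's theorem it has a fixed point $y'$. The model trajectory from $\zeta_i(x,y')$ then ends at a state $(y,V)$. By (3),
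$$H(y,V)=E_i(x,y')-\big(W(y)-W(x)\big)\le E'.$$
Thus (4) applies. By the choice of $i$,
$$0\le W(y)-W(x)=E_i(x,y)-E_j(x,y)+O(\mathcal L)\le O(\mathcal L).$$

If $W(x)>W(y)$, apply the same argument to the reversed branches $R\phi_T\zeta_j$. They go from $y$ to $x$ and have the same energies. We conclude that
$$\sup_{(x,y)\in P_2}|W(x)-W(y)|=O(\mathcal L).\tag{5}$$

**Conclusion.** Let $(x,v)\in\Omega\setminus\Sigma_T$. The $C^1$ map $q_T(x,\cdot):\mathbb R^d\to\mathbb R^d$ is a local diffeomorphism at $v$. By Sard's theorem, it sends some $v'$ arbitrarily close to $v$ to one of its regular values. Then $z_0=(x,v')$ is a regular state in $\Omega$, and (5) proves the theorem with $B=B(x,2r)$. ∎

### A.3 Proof of Theorem 4.3

Keep the notation of Appendix A.2, and put $\mathcal N=\zeta_1(P_1)$ and $\mathcal N_0=\zeta_1(P_{1/2})$.

**The model selects one branch.** For $z=(x,v)\in\mathcal N$, we have $(x,q_T^\theta(z))\in P_2$. By (3) and (5), $H(\phi_T^\theta z)=H(z)+O(\mathcal L)\le E'$. Hence (4) gives
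$$v_T^\theta(z)=V_j(x,q_T^\theta(z))+O(\mathcal L)\tag{6}$$
for some $j$. The functions $V_j$ are separated, $\phi_T^\theta$ is continuous, and $\mathcal N$ is connected. For small $\mathcal L$, the index $j$ is therefore the same throughout $\mathcal N$.

It suffices to show that $j=1$ whenever $\mathcal L$ is small enough. Suppose instead that a sequence of models with losses $\mathcal L_n\to0$ selects a fixed $j\ne1$.

**Model states cannot leave quickly.** While a model state $w(s)$ is in $\mathcal N$, relation (6) bounds the speed of the pair $(\gamma(s),\gamma(s+T))$ by a constant $S$ independent of the model. By (1), this pair is within $\mathcal L$ of $\Pi(w(s))$.

To travel between $\mathcal N_0$ and $\partial\mathcal N$, the point $\Pi(w(s))$ must move by at least $r/2$. If $\mathcal L\le r/8$, this takes time at least $r/(4S)$. Choose $\delta>0$ such that
$$2\delta<r/(4S),\qquad 2\delta\sqrt L<\pi,\qquad \phi_sz_0\in\mathcal N_0\ \text{ for }|s|\le\delta.$$

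**Action minimizers.** Write $q^*(s)=q_s(z_0)$. Let $\gamma_n$ minimize the action $\int_{-\delta}^{\delta}(|\dot\gamma|^2/2-U_{\theta_n}(\gamma))\,ds$ among $H^1$ curves in $\bar B(x_0,r)$ with endpoints $q^*(\pm\delta)$. A minimizer exists by the direct method.

By (5), this action differs from the true action $\mathcal A$ by a constant plus $O(\mathcal L_n)$, uniformly over these curves. Put $\xi_n=\gamma_n-q^*$. The true equation of motion, Taylor's formula and Poincaré's inequality give
$$O(\mathcal L_n)\ge\mathcal A(\gamma_n)-\mathcal A(q^*)\ge\frac12\int\big(|\dot\xi_n|^2-L|\xi_n|^2\big)\ge\frac12\Big(1-\frac{4L\delta^2}{\pi^2}\Big)\int|\dot\xi_n|^2.$$
So $\gamma_n\to q^*$ in $H^1$ and uniformly. For large $n$, the curve $\gamma_n$ lies in the open ball and hence solves the model equation. Extend it to a complete model trajectory with state $w_n$.

We have $w_n(s)\to\phi_sz_0$ in $L^2(-\delta,\delta)$. For large $n$, it follows that $w_n(s)\in\mathcal N_0$ at some time in this interval. By the choice of $\delta$, we then have $w_n(s)\in\mathcal N$ on the whole interval. Relations (1) and (6) now give, in $L^2(-\delta,\delta)$,
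$$\gamma_n(s+T)\to q^*(s+T),\qquad \dot\gamma_n(s+T)\to V_j(\Pi(\phi_sz_0)).$$
The second limit must be the derivative of the first, which is $V_1(\Pi(\phi_sz_0))$. This contradicts $|V_j-V_1|\ge\eta$. ∎

### A.4 Proof of Lemma 4.4

The set $K=\{\phi_sz,\ R\phi_{s+T}z:s\in I\}$ is a compact subset of $\Omega\setminus\Sigma_T$. There are thus $r,C_1>0$ such that $z'\in K$ and $|w-z'|\le r$ imply
$$w\in\Omega,\qquad |w-z'|\le C_1|\Pi(w)-\Pi(z')|.$$
Let $e(s)=|q_s^\theta(z)-q_s(z)|+|q_{s+T}^\theta(z)-q_{s+T}(z)|$. As long as $D\le r$, relations (1) and (2) give, for almost every $s$,
$$|\dot e|\le D\le2C_1(e+\mathcal L).$$
Grönwall's inequality, applied in either direction from $s_0$, yields
$$D\le2C_1\exp(2C_1|I|)\,(D(s_0)+\mathcal L).$$
For small $\varepsilon_0$, the right side is below $r$. By continuity, the estimate holds on all of $I$. ∎

### A.5 Proof of Theorem 3.2

**Part (a).** The critical values of $\Pi$ form a null set by Sard's theorem. Also, $\Pi$ is a local diffeomorphism outside $\Sigma_T$, and $\Sigma_T\cap\Omega$ is null. So almost every state in $\Omega$ is regular.

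Let $\mathcal T=\{0,t\}+T\mathbb Q$. The true flow preserves $\Omega$ and Lebesgue measure. Hence almost every $z\in\Omega$ lies outside $A_T$ and has $\phi_sz$ regular for all $s\in\mathcal T$. Fix such a $z$. Call a time $s$ *good* if $|\phi_s^\theta z-\phi_sz|=O(\mathcal L)$. The time $0$ is good.

If $s\in\mathcal T$ is good, Theorem 4.3 at $\phi_sz$ shows that $s+T$ is good. The state $R\phi_sz=R\phi_T(\phi_{s-T}z)$ is also regular. Since $\phi_{-T}^\theta=R\phi_T^\theta R$, the same theorem shows that $s-T$ is good.

Now let $s_0\in\mathbb R$. As $z\notin A_T$, there are $k\in\mathbb Z$ and an open interval $I\ni s_0$ with $\phi_{s+kT}z\notin\Sigma_T$ for $s\in I$. Let $s,s'\in I\cap\mathcal T$, with $s$ good. Then $s+kT$ and $s+(k+1)T$ are good. By Lemma 4.4, $s'+kT$ is good, and so $s'$ is good.

Every real number thus has a neighborhood in which either all or none of the points of $\mathcal T$ are good. Since $\mathcal T$ is dense and $\mathbb R$ is connected, all of them are good. In particular, $t$ is good.

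**Part (b).** Fix $z=(q,v)$ as above, with $\mathcal T=T\mathbb Q$. Add a constant to each learned potential so that $W(q)=0$. Call a position *safe* if, on some neighborhood of it, all these potentials with sufficiently small loss have a common lower bound. We show that every $q_s(z)$ is safe.

Suppose first that $\phi_sz\notin\Sigma_T$. By Theorem 4.1, $W$ has oscillation $O(\mathcal L)$ on a ball about $q_s(z)$. For a good time $s'$ close to $s$ and small loss, $q_{s'}^\theta(z)$ lies in this ball. By (3),
$$W(q_{s'}^\theta(z))=H(z)-H(\phi_{s'}^\theta z)=O(\mathcal L).$$
So $q_s(z)$ is safe.

Next, suppose that $(x,u)\in\Omega$ and that $q_T(x,u)$ is safe. For $x'$ near $x$, conservation of the model's energy gives
$$U_\theta(x')\ge U_\theta(q_T^\theta(x',u))-|u|^2/2.$$
For small loss, $q_T^\theta(x',u)$ is near $q_T(x,u)$, so $x$ is safe. Applying this in both time directions, we find that $q_s(z)$ is safe exactly when $q_{s+T}(z)$ is. Since $z\notin A_T$, every $q_s(z)$ is safe.

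The model trajectory from $z$ satisfies $|\dot\gamma|^2/2=H(z)-U_\theta(\gamma)$. By compactness, there are $r,S>0$ such that, for small loss, its speed is at most $S$ whenever it is within $r$ of the true path over $[0,T]$. Enlarge $S$ to bound the true speed as well.

Given $\delta<r$, choose $n$ with $2ST/n<\delta/2$. For small loss, the position errors at the good times $iT/n$, $0\le i\le n$, are at most $\delta/2$. Between these times, the error grows at rate at most $2S$ while it is below $r$. It therefore stays below $\delta$.

**Part (c).** The proof of (a) used conservativeness only through Theorem 4.3. With the full-state loss, the conclusion of that theorem holds by definition. ∎

### A.6 Proof of Theorem 4.5

**A two-point estimate.** Let $\xi$ be the difference of two true solutions, so that $|\ddot\xi|\le L|\xi|$. Put $a=|\xi(0)|$ and $b=|\xi(T)|$. If $\mathcal G$ is the Dirichlet Green operator of $-d^2/dt^2$ on $[0,T]$, then
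$$|\xi(t)|\le a(1-t/T)+bt/T+L(\mathcal G|\xi|)(t).$$
The operator $L\mathcal G$ preserves positivity and has spectral radius $\alpha^2/\pi^2<1$. Iteration gives
$$|\xi(t)|\le m(t):=\frac{a\sin(\alpha(1-t/T))+b\sin(\alpha t/T)}{\sin\alpha}.$$
By Taylor's formula and $\alpha\cot(\alpha/2)\le2$,
$$T|\dot\xi(0)|\le a+b+L\int_0^T(T-t)m(t)\,dt=\kappa a+\frac{\alpha}{\sin\alpha}b\le\kappa(a+b).\tag{7}$$

**The recursion.** One solver step sends $(\hat q_k,-\hat v_{k+1})$ to $(\hat q_{k-1},-\hat v_k)$. So $\tau$ steps from $\hat z'_j$ end at position $\hat q_{j-1}$, while $\tau$ steps from $\hat z_j$ end at $\hat q_{j+\tau}$. Put
$$e_j=|\hat q_j-q_{j\Delta t}|+|\hat q_{j+\tau}-q_{(j+\tau)\Delta t}|,$$
so that $e_0=\ell(z)$. Apply (7) to the true solutions from $\hat z_j$ and $\phi_{j\Delta t}z$, and then to those from $\hat z'_j$ and $R\phi_{(\tau+j-1)\Delta t}z$. This gives
$$T|\hat v_j-v_{j\Delta t}|\le\kappa\big(e_j+\ell(\hat z_j)\big),\qquad T|\hat v_{\tau+j}-v_{(\tau+j-1)\Delta t}|\le\kappa\big(e_{j-1}+\ell(\hat z'_j)\big).$$

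A true position increment differs from $\Delta t$ times the velocity at either end by at most $M\Delta t^2/2$. With $\beta=\kappa/\tau\le1/2$, we obtain
$$(1-\beta)e_j\le(1+\beta)e_{j-1}+\beta\big(\ell(\hat z_j)+\ell(\hat z'_j)\big)+M\Delta t^2.$$
Since $(1+\beta)/(1-\beta)\le9^\beta$ on $[0,1/2]$,
$$\max_{0\le j\le\tau}e_j\le9^\kappa\Big[\ell(z)+\frac\kappa\tau\sum_{j=1}^\tau\big(\ell(\hat z_j)+\ell(\hat z'_j)\big)+MT\Delta t\Big].$$

**Integration.** The maps $z\mapsto\hat z_j$ and $z\mapsto\hat z'_j$ are compositions of Borel shears and reflections, so they preserve Lebesgue measure. Hence
$$\int_{G_\Lambda}\ell(\hat z_j)^p\rho(z)\,dz\le\Lambda\int\ell(\hat z_j)^p\rho(\hat z_j)\,dz=\Lambda\|\ell\|_{L^p(\rho)}^p,$$
and likewise for $\hat z'_j$. Minkowski's inequality completes the proof. ∎

### A.7 Proof of Theorem 5.1

Let $\mu$ be normalized Lebesgue measure on $\Omega$, let $\|\cdot\|$ be the $L^2(\mu)$ norm, and put $\omega=2\pi/T$. Write $X_F$ for the Hamiltonian vector field of $F$, and $X=X_H$.

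**An almost periodic function.** We use Rokhlin's lemma for flows (Lind, 1975). It states that an aperiodic measure-preserving flow on a standard probability space has towers of any height with measure arbitrarily close to one. A tower is a subset isomorphic to a product of a base and an interval, on which the flow translates the interval coordinate $s$.

Take the function equal to $e^{i\omega s}$ on a tall tower and zero elsewhere, and approximate it in $L^2$. This gives $u_n\in C_c^\infty(\Omega)$ with
$$|u_n|\le1,\qquad \|u_n\|\ge1-1/n,\qquad \|u_n\circ\phi_s-e^{i\omega s}u_n\|\le1/n\quad(|s|\le n).$$
For a smooth probability density $\chi$ supported in $[-1,1]$, set
$$\psi=\frac1n\int\chi(s/n)e^{-i\omega s}\,u_n\circ\phi_s\,ds.$$
Then $\psi\in C_c^\infty(\Omega)$ and $\|\psi\|\ge1-2/n$. Integration by parts gives, uniformly,
$$|\psi|\le1,\qquad X\psi=i\omega\psi+O(1/n).\tag{8}$$

The function $\psi^*=\bar\psi\circ R$ also satisfies (8). Replace $\psi$ by whichever of $(\psi-\psi^*)/2$ and $i(\psi+\psi^*)/2$ has the larger norm. Now (8) still holds, $\psi^*=-\psi$, and $\|\psi\|^2\ge1/2-o(1)$.

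Composing with $\phi_{T/4}$ shows that $\|\operatorname{Re}\psi\|=\|\operatorname{Im}\psi\|+o(1)$. For large $n$ we thus have $\|\operatorname{Re}\psi\|^2\ge1/5$. Let $\sigma=a\operatorname{Re}\psi$, where $a\in(0,1)$ will be fixed independently of $n$. Then
$$\sigma\circ R=-\sigma,\qquad \mu(|\sigma|\ge a/4)\ge1/8.\tag{9}$$

**The conjugacy.** Let $h$ be the time-one map of the Hamiltonian $F=\lambda^{-1}\sigma\sin(\lambda H)$, and put $H_n=H\circ h$. Its flow is $\phi_t^n=h^{-1}\phi_th$. Since $F\circ R=-F$, the map $h$ commutes with $R$, so $H_n$ is even in $v$.

With $\vartheta=\lambda H$, the flow of $F$ satisfies
$$\dot z=\sigma\cos\vartheta\,X+\lambda^{-1}\sin\vartheta\,X_\sigma,\qquad \dot\vartheta=-\sin\vartheta\,(X\sigma).$$
In particular, $H_n-H=O(1/\lambda)$. Regard this as a system in $(z,\vartheta)$, with $\vartheta$ taken modulo $2\pi$. Choose $\lambda=\lambda_n\ge n$ so large that dropping the $\lambda^{-1}$ term changes $h^{-1}\phi_th$ by at most $1/n$, uniformly for $0\le t\le T$.

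The remaining motion stays on a true orbit $s\mapsto\phi_sz$, where it reads
$$\dot s=g(s)\cos\vartheta,\qquad \dot\vartheta=-g'(s)\sin\vartheta,\qquad g(s)=\sigma(\phi_sz).$$
By (8), on bounded intervals $g$ is within $O(1/n)$ in $C^1$ of $g_0(s)=a\operatorname{Re}(e^{i\omega s}\psi(z))$, uniformly in $z$.

Let $\Psi_r$ be the planar flow with $g_0$ in place of $g$, and let $S_t$ be translation by $t$ in $s$. Since $g_0(s+T/2)=-g_0(s)$,
$$\Psi_{-1}S_T\Psi_1=S_T,\qquad \Psi_{-1}S_{T/2}\Psi_1=S_{T/2}\Psi_2.$$
The first identity gives $\sup_\Omega|\phi_T^n-\phi_T|=O(1/n)$. The planar field and its derivative are $O(a)$, so the second gives
$$q_{T/2}^n(z)-q_{T/2}(z)=2\sigma(z)\cos(\lambda H(z))\,v_{T/2}(z)+O(a^2)+O(1/n).$$

**The lower bound.** The law of $H$ under $\mu$ has a density. By the Riemann–Lebesgue lemma, $\lambda H$ becomes equidistributed modulo $2\pi$. Choose $\eta>0$ such that each of the sets $\{|v_{T/2}|<\eta\}$ and $\{|\cos\lambda H|<\eta\}$ has measure below $1/32$ for large $\lambda$.

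By (9), the midpoint error is at least $a\eta^2/2-O(a^2)-O(1/n)$ on a set of measure at least $1/16$. Fix $a$ small, and discard finitely many $n$. ∎

### A.8 Proof of Proposition 5.2

Identify $\mathbb R^2$ with $\mathbb C$. Let $\Gamma$ be an equilateral triangle with smoothly rounded corners, with $0$ in the middle of a horizontal side. Let $\gamma:[0,T]\to\Gamma$ be a smooth path going once around it, with $\dot\gamma\ne0$ on $(0,T]$ and
$$\gamma(t)=t^2/2\ \text{ near }0,\qquad \gamma(t)=(t-T)\sin T+(t-T)^2/2\ \text{ near }T.$$

Put $k=\gamma'''/\dot\gamma$, extended by zero at $t=0$. Near both ends, $\ddot\gamma=1$ and $k=0$, so these define smooth functions on $\Gamma$. Choose a smooth, compactly supported force $g$ with
$$g(\gamma(t)+\nu)=\ddot\gamma(t)+k(t)\nu$$
for small vectors $\nu$ normal to $\Gamma$ at $\gamma(t)$. Then $\gamma$ solves $\ddot q=g(q)$ from rest at $0$. Checking the tangential and normal directions shows that $Dg(\gamma(t))$ is complex multiplication by $k(t)$.

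The linearized equation is $\ddot J=kJ$. Its solution with initial data $(0,1)$ is $B=\dot\gamma$, so $B(T)=\sin T$. Let $A$ be the solution with initial data $(1,0)$. The Wronskian identity gives $(A/B)'=-B^{-2}$. For small $t_0>0$, therefore,
$$A(T)=\sin T\,\Big(\frac1{t_0}-\int_{t_0}^T\dot\gamma^{-2}\,dt\Big).$$

Consider a straight piece of $\Gamma$ away from $0$. Keeping its traversal time fixed, we can continuously lower the speed on part of it toward zero. This adds any desired nonnegative multiple of $\mathbf e^{-2}$ to the integral, where $\mathbf e$ is the unit direction of the piece. The three sides give the three cube roots of unity, whose nonnegative combinations fill $\mathbb C$. We can thus choose $\gamma$ so that $A(T)=\cos T$.

Finally, let $f_n(q)=n\,g(q/n)$. These forces have the same Lipschitz constant as $g$. By scaling and Taylor's formula, their trajectories satisfy
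$$q_t^n(q,v)=n\gamma(t)+A(t)q+B(t)v+O(1/n),$$
uniformly on the bounded set $\Omega$ and for $0\le t\le T$. At time $T$, this equals $q\cos T+v\sin T+O(1/n)$, so $\mathcal L=O(1/n)$. Since $\gamma(T/2)\ne0$, the midpoint error tends to infinity uniformly on $\Omega$. ∎
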